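# A SHORT PROOF OF THE LOH–ZHANG MINIMAX BOUNDS FOR MIXING DENSITIES IN DISCRETE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Loh and Zhang (1995) bounded the minimax weighted $L^2$ risk for estimating the mixing density of a discrete exponential family over ellipsoids defined by orthogonal polynomials. For Jacobi weights, and under a lower bound on the coefficients of the family, they concluded that orthogonal polynomial estimators are rate optimal or nearly so. This note gives a short, self-contained proof of these results. The difficult part is the lower bound $(\log n)^{-m}$, which assumes a Rodrigues-type identity of order $m$ for the polynomials. We derive it by solving a homogeneous linear system for the coefficients of disjoint bumps and then separating the positive bumps from the negative ones. The argument needs no oscillatory integrals, sup-norm estimates or chi-square calculations. It applies to every nonempty ellipsoid satisfying the identity, provided that the weight of the loss is positive and continuous on some interval.

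*Key words:* Discrete exponential family, minimax lower bound, mixing density, orthogonal polynomials, two-point method.

## 1 Introduction

Consider independent counts $X_1,\dots,X_n$ with common probability function

$$f(x;g)=\int_0^{\theta^*}C(\theta)q(x)\theta^x g(\theta)\,d\theta,\qquad x=0,1,2,\dots. \tag{1}$$

Here $0<\theta^*\le\infty$, the coefficients $q(x)>0$ are known, and $1/C(\theta)=\sum_x q(x)\theta^x$ is finite on $(0,\theta^*)$. The problem is to recover the probability density $g$.

Zhang (1995) and Loh and Zhang (1996) studied kernel estimators of $g$, while Walter and Hamedani (1989) used orthogonal polynomials. The main result of Loh and Zhang (1995), henceforth LZ, is that the polynomial estimators attain or nearly attain the minimax rate over certain ellipsoids. It consists of upper bounds (their Theorems 2 and 3 and Corollaries 1 and 2), a lower bound (their Theorem 4), and the conclusion for Jacobi weights that ends their Section 3. We prove all of these. Their review of kernel estimators and their data-driven truncation rule are separate matters and are not treated here.

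The upper bounds come from a bias–variance calculation, and the difficulty lies in the lower bound. LZ splice a gamma density with polynomials, modulate it by a sine and a cosine, and then appeal to a three-step proof in their paper on kernel estimators.

Simpler methods have since appeared for related classes. Hengartner (1997) found the minimax rate over Sobolev balls for Poisson mixtures on a compact interval. Roueff and Rydén (2005) gave a general two-point bound for mixtures whose first $d$ probabilities agree. They perturb a reference density $g_0$ by a combination $u$ of two consecutive orthonormal functions. To keep $g_0\pm u$ nonnegative, they require a separate bound on $\sup|u|/g_0$. Lee and Kennedy (2026) perturb by weighted blocks of Legendre polynomials for pointwise estimation in binomial mixtures.

The construction closest to ours is that of Fathallah (2026, Lemma 2.1), for Poisson mixtures with growing exposure. There the coefficients of disjoint bumps solve vanishing-moment equations. A vertex of a polytope is selected to control the sup norm, the reference density is bounded below on an interval, and the proof ends with a chi-square estimate and Assouad's lemma.

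We use disjoint bumps, as Fathallah does, and the two-point bound, as Hengartner and Roueff and Rydén do. Counting dimensions in a space of bumps is also classical in the theory of widths [Pinkus (1985)]. Splitting a signed measure into positive and negative parts is standard in moment matching [see, for example, Cai and Low (2011)].

The simplification comes from combining these devices. *The positive and negative parts of a linear combination $u$ of disjoint nonnegative bumps are combinations of the same bumps.* The split therefore costs no smoothness, and we can compare $(1-t)g_0+u^+$ with $(1-t)g_0+u^-$, where $t=\int u^+=\int u^-$. These functions are automatically nonnegative. Hence any nonzero solution of the linear equations will serve after scaling, and so will any $g_0$ in the class. Nothing needs to be known about the shape of either.

Section 2 defines the estimators and states the upper bounds. Section 3 states the lower bound and the resulting rates. The Appendix contains the proofs. We write $E_g$ for expectation under (1) and $\|u\|_{w,2}=(\int u^2w)^{1/2}$, omitting $w$ when $w\equiv1$. The notation $f(x;u)$ is also used for signed integrable $u$.

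## 2 Orthogonal polynomial estimators

Let $w$ be measurable and almost everywhere positive on $(0,\theta^*)$. Assume throughout that $w_0=C^2/w$ is integrable and has orthonormal polynomials

$$p_j(\theta)=\sum_{x=0}^j k_{j,x}\theta^x,\qquad k_{j,j}>0,\quad j\ge0.$$

The functions $Cp_j/w$ are then orthonormal in $L^2(w)$, and the coefficients of $u\in L^2(w)$ in this system are $c_j(u)=\int uCp_j$. Fix $\alpha>0$, $M>0$ and an integer $m\ge1$, and define the seminorm

$$N(u)=\Big\{\sum_{j\ge m}j^{2\alpha}c_j(u)^2\Big\}^{1/2}.$$

Let $\mathcal G$ be the set of probability densities $g\in L^2(w)$ with $N(g)^2<M$. This is the class $\mathcal G(\alpha,m,M,w_0)$ of LZ. As they do, we assume that it is nonempty.

Put $\lambda_j(x)=k_{j,x}/q(x)$ for $x\le j$, and $\lambda_j(x)=0$ otherwise. For integers $m_n\to\infty$, the estimator of LZ and its maximum risk are

$$\hat g_{OP,n}=\frac Cw\sum_{j=0}^{m_n}\Big\{\frac1n\sum_{i=1}^n\lambda_j(X_i)\Big\}p_j,\qquad r_n=\sup_{g\in\mathcal G}E_g\|\hat g_{OP,n}-g\|_{w,2}.$$

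Write $\Lambda_n=\max_{0\le x\le j\le m_n}|\lambda_j(x)|$. We shall refer to the two growth conditions

$$|k_{j,x}|\le A\zeta^j,\qquad\forall\,0\le x\le j, \tag{2}$$

$$q(x)\gamma_0\gamma_1^x(x!)^\gamma>1,\qquad\forall x\ge0, \tag{3}$$

with constants $A>0$, $\zeta>1$, $\gamma_0>0$, $\gamma_1\ge1$ and $\gamma\ge0$. Condition (3) holds with $\gamma=0$ for the negative binomial family and with $\gamma=1$ for the Poisson family.

**Theorem 1** *Let $\{p_j\}$ be complete in $L^2(w_0)$ and let $0<\beta_0<1/2$. If $\Lambda_n\le n^{\beta_0}$, then*

$$r_n=O(m_n^{-\alpha}+m_n^{1/2}n^{\beta_0-1/2}).$$

*Moreover $r_n=O(m_n^{-\alpha})$ in each of the following cases.*

*(a) Condition (2) holds and $\max_{x\le m_n}\log(1/q(x))+m_n\log\zeta\le\beta_0\log n$.*

*(b) Conditions (2) and (3) hold with $\gamma=0$, and $m_n=\lfloor\delta\log n\rfloor$ with $0<\delta\le\beta_0/\log(\gamma_1\zeta)$.*

*(c) Conditions (2) and (3) hold with $\gamma>0$, and $m_n=\lfloor\delta\log n/\log\log n\rfloor$ with $0<\delta\le\beta_0/\gamma$.*

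*(d) We have $\theta^*=\infty$ and $w_0(\theta)=\theta^\beta e^{-\theta}$ with $\beta>-1$, condition (3) holds with $\gamma=1$, and $m_n=\lfloor\delta\log n\rfloor$ with $0<\delta\le\beta_0/\log(2\gamma_1)$.*

REMARK. Theorem 1 collects the upper bounds of LZ. Its proof is essentially theirs and is included to make the account complete.

## 3 Minimax lower bounds

The minimax risk is

$$R_n=\inf_{\hat g_n}\sup_{g\in\mathcal G}E_g\|\hat g_n-g\|_{w,2},$$

where $\hat g_n$ ranges over all estimators based on the sample. The structural assumption is that there are a weight $w_1$ with orthonormal polynomials $\tilde p_j$, constants $\nu_j$, and a constant $\alpha_1>0$ such that, on $(0,\theta^*)$,

$$(\tilde p_{j-m}w_1)^{(m)}=(-1)^m\nu_jp_jw_0,\qquad|\nu_j|\ge\alpha_1j^\alpha,\qquad\forall j\ge m. \tag{4}$$

This is condition (19) of LZ together with the lower inequality in their (20).

**Theorem 2** *Suppose that (4) holds, that $w$ is positive and continuous on some open interval, and that $\mathcal G$ is nonempty. Then*

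$$\liminf_{n\to\infty}(\log n)^mR_n>0.$$

*If in addition*

$$q(x)\le\gamma_2^{x+1}(x!)^{-\gamma_3},\qquad\forall x\ge0, \tag{5}$$

*for some positive constants $\gamma_2$ and $\gamma_3$, then $\liminf_{n\to\infty}(\log n/\log\log n)^mR_n>0$.*

REMARK. The first assertion contains Theorem 4 of LZ, whose limit is to be read as a lower limit. They further assume that $w$ is integrable, that it is $m$ times continuously differentiable on the interval, and that $M$ is sufficiently large. The class $\mathcal G$ is nonempty for all large $M$, as Step 1 of the proof shows.

The next proposition verifies (2) and (4) for the classical weights.

**Proposition 1** *(a) If $w_0$ is bounded away from zero on some interval, then (2) holds for some $A$ and $\zeta$.*

*(b) Condition (4) holds with $\alpha=m$ for the Jacobi weights $w_0(\theta)=\theta^{\beta_1}(\theta^*-\theta)^{\beta_2}$, where $\theta^*<\infty$ and $\beta_1,\beta_2>-1$. It holds with $\alpha=m/2$ for the Laguerre weights $w_0(\theta)=\theta^\beta e^{-\theta}$, where $\theta^*=\infty$ and $\beta>-1$.*

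Combining these results gives the conclusion of LZ.

**Corollary 1** *Let $\theta^*<\infty$, $\alpha=m$ and $w(\theta)=C^2(\theta)\theta^{-\beta_1}(\theta^*-\theta)^{-\beta_2}$ with $\beta_1,\beta_2>-1$. Suppose that (3) holds and that $\mathcal G$ is nonempty. Choose $m_n$ as in Theorem 1(b) if $\gamma=0$, and as in Theorem 1(c) if $\gamma>0$.*

*(a) If $\gamma=0$, then $R_n$ and $r_n$ are both of exact order $(\log n)^{-m}$.*

*(b) If $\gamma>0$, then for some positive constants $c,c'$ and all large $n$,*

$$c(\log n)^{-m}\le R_n\le r_n\le c'(\log\log n/\log n)^m.$$

*If (5) also holds, then $R_n$ and $r_n$ are both of exact order $(\log\log n/\log n)^m$.*

REMARK. The last assertion covers Poisson mixtures with $\theta^*<\infty$, for which LZ leave a gap of a power of $\log\log n$. Sharp Poisson rates over related classes are due to Hengartner (1997) and Roueff and Rydén (2005).

## 4 Appendix

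PROOF OF THEOREM 1. By (1), $E_g\lambda_j(X_1)=\int gCp_j=c_j(g)$. Parseval's identity gives, for $g\in\mathcal G$ and $m_n\ge m$,

$$E_g\|\hat g_{OP,n}-g\|_{w,2}^2=\frac1n\sum_{j\le m_n}\mathrm{Var}_g\,\lambda_j(X_1)+\sum_{j>m_n}c_j(g)^2\le\frac{(m_n+1)\Lambda_n^2}{n}+Mm_n^{-2\alpha}. \tag{6}$$

The first assertion follows by Jensen's inequality. For the others it suffices, by (6), to check that $m_n=O(\log n)$ and $\log\Lambda_n\le(\beta_0+o(1))\log n$.

In case (a), $\Lambda_n\le An^{\beta_0}$ and $m_n\log\zeta\le\beta_0\log n+\log q(0)$. In cases (b) and (c),

$$\log\Lambda_n\le\log(A\gamma_0)+m_n\log(\gamma_1\zeta)+\gamma m_n\log m_n,$$

which gives the required bound. In case (d), put $G_i=\Gamma(i+\beta+1)/i!$, so that $G_i\sim i^\beta$. The explicit form of the Laguerre polynomials [Szegő (1975), Section 5.1] gives $x!\,|k_{j,x}|=\binom jxG_j^{1/2}/G_x$. Hence $\log\Lambda_n\le m_n\log(2\gamma_1)+O(\log m_n)$. □

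PROOF OF THEOREM 2. Fix $g_0\in\mathcal G$, and fix $0<a<b<\theta^*$ such that $w$, and hence $w_0$, is positive and continuous on $[a,b]$. By (4) with $j=m$, the weight $w_1$ is differentiable, so it is bounded on $[a,b]$. Let $d\ge1$ be an integer. The constants $A_1$, $A_2$ and $\varepsilon$ below do not depend on $d$ or $n$.

*Step 1. A space of bumps.* Take a smooth nonzero function $\phi\ge0$ with support in $(0,1)$, and put $\eta=(b-a)/(d+2)$. Let $V$ be the $(d+2)$-dimensional space of functions

$$u=\frac Cw\,h,\qquad h(\theta)=\sum_{i=0}^{d+1}s_i\,\phi\Big(\frac{\theta-a}{\eta}-i\Big),\qquad s_i\in\mathbb R.$$

The bumps are nonnegative and have disjoint supports in $(a,b)$. Thus the positive and negative parts $u^+$ and $u^-$ of any $u\in V$ also lie in $V$.

Integrating by parts $m$ times and using (4), we get

$$\int h^{(m)}\tilde p_{j-m}w_1=\nu_j\int hp_jw_0=\nu_jc_j(u),\qquad\forall j\ge m.$$

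Bessel's inequality therefore gives $\alpha_1N(u)\le\|h^{(m)}\|_{w_1,2}$. Since the supports are disjoint,

$$\|h^{(m)}\|_2=\eta^{-m}\,\frac{\|\phi^{(m)}\|_2}{\|\phi\|_2}\,\|h\|_2.$$

Also $\|h\|_{w_0,2}=\|u\|_{w,2}$. On $[a,b]$, the functions $w_1$, $1/w_0$ and $1/w$ are bounded. It follows that

$$N(u)\le A_1d^m\|u\|_{w,2},\qquad\int|u|\le A_2\|u\|_{w,2},\qquad\forall u\in V, \tag{7}$$

the second inequality being Cauchy–Schwarz. In particular $V$ contains a probability density with $N$ finite.

*Step 2. Two densities.* Fix $\varepsilon>0$ with $A_2\varepsilon\le1$ and $N(g_0)+A_1\varepsilon<M^{1/2}$. The $d+1$ homogeneous linear equations

$$\int u=0,\qquad f(x;u)=0\quad(0\le x<d) \tag{8}$$

have a nonzero solution $u\in V$. Scale it so that $\|u\|_{w,2}=\varepsilon d^{-m}$. By (7) and (8), $t=\int u^+=\int u^-$ is at most 1. Hence

$$g_+=(1-t)g_0+u^+,\qquad g_-=(1-t)g_0+u^-$$

are probability densities in $L^2(w)$, and $g_+-g_-=u$. Applying (7) to $u^\pm\in V$ gives $N(g_\pm)\le N(g_0)+A_1\varepsilon<M^{1/2}$. Thus $g_\pm\in\mathcal G$.

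*Step 3. The two-point bound.* Put $\pi(x)=\min\{f(x;g_+),f(x;g_-)\}$. By (8), the difference $f(x;g_+)-\pi(x)$ vanishes for $x<d$. For every $x$ it is at most $f(x;u^+)\le q(x)b^x/q(0)$, because $C\le1/q(0)$ and $t\le1$. Therefore

$$\sum_x\pi(x)\ge1-\tau_d,\qquad\text{where }\tau_d=\frac1{q(0)}\sum_{x\ge d}q(x)b^x.$$

Suppose that $\tau_d\le1/(2n)$. For any estimator $\hat g_n$, the triangle inequality gives

$$E_{g_+}\|\hat g_n-g_+\|_{w,2}+E_{g_-}\|\hat g_n-g_-\|_{w,2}\ge\|u\|_{w,2}\sum_{x_1,\dots,x_n}\prod_{i=1}^n\pi(x_i)\ge\varepsilon d^{-m}\Big(1-\frac1{2n}\Big)^n\ge\frac{\varepsilon d^{-m}}2.$$

Consequently

$$R_n\ge\varepsilon d^{-m}/4\qquad\text{whenever }\tau_d\le1/(2n). \tag{9}$$

Fix $b<b'<\theta^*$. Then $\tau_d\le(b/b')^d/\{q(0)C(b')\}$, so (9) applies with some $d=O(\log n)$. This proves the first assertion.

Under (5), the inequality $(d+y)!\ge d!\,y!$ gives

$$\tau_d\le\frac{\gamma_2}{q(0)}\,\frac{(\gamma_2b)^d}{(d!)^{\gamma_3}}\sum_{y\ge0}\frac{(\gamma_2b)^y}{(y!)^{\gamma_3}}=\exp\{-\gamma_3d\log d+O(d)\}.$$

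For large $n$, (9) then applies with $d=\lceil(2/\gamma_3)\log n/\log\log n\rceil$. This proves the second assertion. □

PROOF OF PROPOSITION 1. (a) Let $w_0\ge c>0$ on $[a,b]\subset(0,\theta^*)$, and put $\ell=b-a>0$. By Rodrigues' formula, the orthonormal Legendre polynomials on $[a,b]$ are

$$L_i(\theta)=\Big(\frac{2i+1}{\ell}\Big)^{1/2}\frac1{\ell^i\,i!}\frac{d^i}{d\theta^i}\{(\theta-a)^i(\theta-b)^i\}.$$

The polynomial in braces has coefficients of size at most $(1+b)^{2i}$. Differentiating $i$ times and dividing by $i!$ multiplies each of them by a binomial coefficient not exceeding $4^i$. So the coefficients of $L_i$ have size at most $\{(2i+1)/\ell\}^{1/2}\rho^i$, where $\rho=4(1+b)^2/\ell>1$.

Write $p_j=\sum_{i\le j}y_iL_i$. Then $\sum y_i^2=\int_a^bp_j^2\le1/c$, and Cauchy–Schwarz gives

$$|k_{j,x}|\le(c\ell)^{-1/2}(j+1)\rho^j\le(c\ell)^{-1/2}(2\rho)^j.$$

(b) We use the classical differential equation [Szegő (1975), Sections 4.2 and 5.1]

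$$(Qw_0p_j')'=-\kappa_jw_0p_j. \tag{10}$$

In the Jacobi case $Q=\theta(\theta^*-\theta)$ and $\kappa_j=j(j+\beta_1+\beta_2+1)$. In the Laguerre case $Q=\theta$ and $\kappa_j=j$.

Multiply (10) by $p_i$ and integrate by parts. The boundary terms vanish, so the polynomials $p_j'/\kappa_j^{1/2}$, $j\ge1$, are orthonormal for $Qw_0$. Thus (10) is the identity in (4) for $m=1$, with $w_1=Qw_0$ and $\nu_j=\kappa_j^{1/2}$.

The weight $Qw_0$ is of the same type as $w_0$, with each exponent raised by one. Iterating gives the identity for general $m$, with $w_1=Q^mw_0$ and, in the two cases,

$$\nu_j^2=\prod_{i=0}^{m-1}(j-i)(j+i+\beta_1+\beta_2+1),\qquad\nu_j^2=\prod_{i=0}^{m-1}(j-i).$$

These products are positive for $j\ge m$, and are asymptotic to $j^{2m}$ and $j^m$ respectively. □

PROOF OF COROLLARY 1. Here $w$ is positive and continuous, and $w_0$ is a Jacobi weight. Polynomials are dense in $L^2(w_0)$ because the interval is bounded. Proposition 1 supplies (2) and (4). The upper bounds now follow from Theorem 1(b) and (c), and the lower bounds from Theorem 2. □
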